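\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Exact normal coupling and optimal approximation rates for the quantity traded and welfare in large markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quantity traded $K$ and the welfare $W$ in an efficient market with $n$ buyers and sellers, whose valuations and costs are independent but need not be identically distributed. Suppose that expected demand and supply cross with slopes of order $n$, that the agents' densities are uniformly bounded and Lipschitz near the crossing price, and that their gains from trade at that price have a uniformly bounded exponential moment. We show that, outside an event of probability $O(n^{-1/2})$, the pair $(K,W)$ can be made \emph{equal} to a normal vector whose first coordinate is rounded to an integer. A second coupling has an error of order one with exponential tails, and a Berry--Esseen bound of order $n^{-1/2}$ holds over convex sets. For the approximating normal law, all three orders are best possible in every large market of this kind. In the identically distributed setting of Muir and Borovkov, a suitable common probability space reduces their almost sure error bounds, $O(n^{1/4}(\ln n)^{1/2})$ for $K$ and $O(\ln n)$ for $W$, to $1/2$ and $0$ for all large $n$. For this, their differentiability assumption on the densities can be replaced by continuity.
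\end{abstract}

\section{Introduction and main results}\label{sec:1}

A market designer who does not observe the valuations of buyers and the costs of sellers must regard the outcome of trade as random. With private information, efficient trade generally needs a subsidy (Myerson and Satterthwaite~\cite{ms83}). This obstacle fades as the market grows, and McAfee~\cite{mcafee92} and Rustichini, Satterthwaite and Williams~\cite{rsw94}, among others, showed how quickly the expected losses of simple mechanisms vanish. The benchmark in such comparisons is the efficient outcome, summarised by the number $K$ of units traded and the welfare $W$ that they generate. To say how likely a given volume or level of welfare is, one needs the joint distribution of these two quantities.

The distribution of the volume was studied by Mendelson~\cite{mendelson82} and Muni Toke~\cite{toke15} for call auctions in which bids and asks follow the same law. Derksen, Kleijn and de Vilder~\cite{dkv20} gave exact formulae for price and volume when the two laws differ. The closest work to ours is that of Muir and Borovkov~\cite{mb17}, who considered $n$ agents with identically distributed values on each side of the market. Using Brownian bridge approximations to quantile processes, they coupled $(K,W)$ with a normal vector, with almost sure errors $O(n^{1/4}(\ln n)^{1/2})$ for $K$ and $O(\ln n)$ for $W$. They suggested that the distribution of $K$ should approach the normal law at the rate $n^{-1/2}$. They confirmed this when valuations and costs have the same law, in which case $K$ is hypergeometric and the results of Lahiri and Chatterjee~\cite{lc07} apply.

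In this paper we show that the only error that has to remain in their almost sure statement is the rounding of $K$ to an integer. We also obtain the rate $n^{-1/2}$ for the joint law, both over convex sets and, after rounding, in total variation, and we prove matching lower bounds. Each agent may have a different distribution, supports may be unbounded, and smoothness is needed only at the equilibrium price.

The model and the main results follow. Section~\ref{sec:2} adds the price and the division of the surplus to the approximation and discusses asymmetric markets. Section~\ref{sec:3} contains the proofs.

There are $N$ buyers, each wanting one unit of a good, and $M$ sellers, each able to supply one unit. Put $n:=N+M$. The valuations $V_1,\dots,V_N$ and costs $C_1,\dots,C_M$, together called \emph{values}, are independent real random variables with distribution functions $F_1,\dots,F_N$ and $G_1,\dots,G_M$. Order them as $V_{[1]}\ge\dots\ge V_{[N]}$ and $C_{(1)}\le\dots\le C_{(M)}$. The efficient quantity and welfare are
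\[
K:=\#\{1\le k\le N\wedge M: V_{[k]}\ge C_{(k)}\},\qquad W:=\sum_{k=1}^K (V_{[k]}-C_{(k)}).
\]
At a posted price $p$, demand, supply and the surpluses of the two sides are
\begin{align*}
D(p)&:=\#\{i:V_i>p\}, & A(p)&:=\sum_i (V_i-p)^+,\\
S(p)&:=\#\{j:C_j<p\}, & B(p)&:=\sum_j (p-C_j)^+ .
\end{align*}

Fix $\delta\in(0,1)$ and a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)\ge s$. By the \emph{Lipschitz case} we mean that $\omega$ is linear. Our assumptions refer to a price $p_0$ at which $\bE D(p_0)=\bE S(p_0)$.

\medskip
{\bf (B1)} {\em On $J:=[p_0-\delta,p_0+\delta]$ the laws of $V_i$ and $C_j$ have densities $f_i$ and $g_j$. Each of these $n$ densities $h$ satisfies $h(p)\le 1/\delta$ and $|h(p)-h(p_0)|\le\omega(|p-p_0|)$ for $p\in J$.}

\medskip
{\bf (B2)} {\em One has $\sum_i f_i(p_0)\ge\delta n$ and $\sum_j g_j(p_0)\ge \delta n$.}

\medskip
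{\bf (B3)} {\em For all $i$ and $j$, $\bE e^{\delta(V_i-p_0)}\le 1/\delta$ and $\bE e^{\delta(p_0-C_j)}\le 1/\delta$.}

\medskip
Outside $J$ the distributions may have atoms and gaps. Define
\begin{gather*}
k_0:=\bE D(p_0),\qquad a_0:=\bE A(p_0),\qquad b_0:=\bE B(p_0),\qquad w_0:=a_0+b_0,\\
\rho:=\sum_i f_i(p_0)+\sum_j g_j(p_0),\qquad \theta:=\frac1\rho\sum_i f_i(p_0),\qquad \beta_n:=\omega(n^{-1/2}),
\end{gather*}
and let $\Sigma$ be the covariance matrix of the vector
\[
\bigl((1-\theta)D(p_0)+\theta S(p_0),\ A(p_0)+B(p_0)\bigr).
\]
For large $n$ its eigenvalues are of order $n$. We write $\langle x\rangle$ for the integer nearest to $x$. Throughout, $c$ and $L$ are positive constants that depend only on $\delta$ and $\omega$ and may change from line to line. The same goes for the constants implied by $O(\cdot)$.

\begin{theorem}\label{thm:1}
Assume {\bf (B1)}--{\bf (B3)}, and let $Z=(Z_1,Z_2)$ have the law $\mathrm N(0,\Sigma)$.

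{\rm (i)} The market and $Z$ can be defined on one probability space so that
\[
\bP\bigl(K=\langle k_0+Z_1\rangle,\ W=w_0+Z_2\bigr)\ge 1-L\beta_n .
\]

{\rm (ii)} There is a second coupling for which
\[
\bP\bigl(|(K-k_0,W-w_0)-Z|>x\,n^{1/2}\beta_n\bigr)\le Le^{-cx},\qquad x\ge0 .
\]

{\rm (iii)} For every convex Borel set $H\subset\R^2$,
\[
\bigl|\bP\bigl((K-k_0,W-w_0)\in H\bigr)-\bP(Z\in H)\bigr|\le L\beta_n .
\]
\end{theorem}

In the Lipschitz case $\beta_n$ is a constant multiple of $n^{-1/2}$, so the error in~(ii) does not grow with the market.

We now specialise to the setting of~\cite{mb17}. There $F_i=F$ and $G_j=G$ are fixed, the markets are indexed by $\alpha=(N,M)$, and the following is assumed.

\medskip
{\bf (A1)} {\em The supports of $F$ and $G$ are compact intervals $[\underline v,\overline v]$ and $[\underline c,\overline c]$ with intersecting interiors. On them, $F$ and $G$ have densities $f$ and $g$ lying between two positive constants.}

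\medskip
{\bf (A2)} {\em For a fixed $\epsilon_0>0$, the index $\alpha$ runs over the pairs for which $\lambda:=M/N$ satisfies $1-F(\overline c)+\epsilon_0\le\lambda\le 1/(G(\underline v)+\epsilon_0)$.}

\medskip
A third assumption in~\cite{mb17} amounts to $f$ and $g$ having bounded derivatives inside their supports. Under all three, Theorem~1 of~\cite{mb17} gives a probability space carrying all the markets and vectors $Z_\alpha\sim\mathrm N(0,\Sigma_\alpha)$ such that
\begin{equation}\label{eq:MB}
K_\alpha-k_{0,\alpha}-Z_{1,\alpha}=O\bigl(N^{1/4}(\ln N)^{1/2}\bigr),\qquad
W_\alpha-w_{0,\alpha}-Z_{2,\alpha}=O(\ln N)
\end{equation}
almost surely, the implied constants here being random. Remark~\ref{rem:par} below matches the notation. Our next result sharpens~\eqref{eq:MB}.

\begin{theorem}\label{thm:2}
Assume {\bf (A1)} and {\bf (A2)}.

{\rm (i)} If $f$ and $g$ are continuous inside their supports, then {\bf (B1)}--{\bf (B3)} hold with the same $\delta$ and $\omega$ for all $\alpha$. Moreover, all the markets and vectors $Z_\alpha\sim\mathrm N(0,\Sigma_\alpha)$ can be defined on one probability space so that, almost surely,
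\[
K_\alpha=\langle k_{0,\alpha}+Z_{1,\alpha}\rangle\quad\text{and}\quad W_\alpha=w_{0,\alpha}+Z_{2,\alpha}
\qquad\text{for all $\alpha$ with } N\ge N_* ,
\]
where the random threshold $N_*$ satisfies $\bP(N_*>m)\le L\,\omega(m^{-1/2})$ for integers $m\ge1$.

{\rm (ii)} If $f$ and $g$ are locally Lipschitz inside their supports, then $\omega$ can be taken linear. In this case, let either the markets or the vectors $Z_\alpha\sim\mathrm N(0,\Sigma_\alpha)$ be given in advance, with arbitrary dependence across $\alpha$. The other family can then be constructed on an extension of the probability space so that, almost surely, for all but finitely many $\alpha$,
\[
|K_\alpha-k_{0,\alpha}-Z_{1,\alpha}|+|W_\alpha-w_{0,\alpha}-Z_{2,\alpha}|\le L\ln N .
\]
\end{theorem}

Like~\eqref{eq:MB}, part~(i) uses the freedom to choose how markets of different sizes depend on one another. Part~(ii) does without that freedom. It applies, for instance, to a single market that grows as new agents arrive.

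The rates in Theorem~\ref{thm:1} cannot be improved in the Lipschitz case, and some dependence on $\omega$ is unavoidable. Write $d_{\rm K}(X,Y):=\sup_x|\bP(X\le x)-\bP(Y\le x)|$.

\begin{theorem}\label{thm:3}
{\rm (i)} In the Lipschitz case, every market satisfying {\bf (B1)}--{\bf (B3)} with $n\ge L$ has
\[
d_{\rm K}(K-k_0,Z_1)\ge cn^{-1/2},\qquad d_{\rm K}(W-w_0,Z_2)\ge cn^{-1/2}.
\]
Under any coupling of such a market with $Z\sim \mathrm N(0,\Sigma)$,
\[
\bP(W\ne w_0+Z_2)\ge cn^{-1/2},\qquad \bE|K-k_0-Z_1|\ge c,\qquad \bE|W-w_0-Z_2|\ge c .
\]

{\rm (ii)} For each $\gamma\in(0,1)$ there are arbitrarily large markets that satisfy {\bf (B1)}--{\bf (B3)} with $\delta=1/4$ and $\omega(s)=2s^\gamma+s$, and for which $d_{\rm K}(K-k_0,Z_1)\ge c\beta_n$.
\end{theorem}

In particular, under the three assumptions of~\cite{mb17}, the distance $d_{\rm K}(K-k_0,Z_1)$ has exact order $N^{-1/2}$, as predicted in Remark~2 of that paper.

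The main difficulty is that $K$ behaves like a sample quantile, for which linearisation leaves a remainder of relative order $n^{-1/4}$ (Kiefer~\cite{kiefer67}). The size of that remainder enters the general Berry--Esseen bounds for nonlinear statistics of Shao and Zhang~\cite{sz22} and Cai, Yang and Zhang~\cite{cyz26}. We therefore work with densities. Once the price and the agent who sets it are fixed, the outcome is described by a sum of independent vectors, and a local limit theorem applies.

Several of the ideas we use are known. Densities have been used to obtain sharp rates for order statistics (Reiss~\cite{reiss89}), and Portnoy~\cite{portnoy12} used them to avoid the $n^{-1/4}$ remainder for regression quantiles. The description of the price as an order statistic of the pooled values is standard~\cite{rsw94,toke15}. Lemma~\ref{lem:1} is a local theorem of Richter's type~\cite{richter57}, proved by Cram\'er's change of measure. Lemma~\ref{lem:3} adapts the quantile coupling of Koml\'os, Major and Tusn\'ady~\cite{kmt75} to polar coordinates. The passage from total variation to eventual equality is a standard coupling device; see Thorisson~\cite{thorisson00}.

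\begin{remark}\label{rem:par}
In the setting of~\cite{mb17}, put $t:=1-F(p_0)=\lambda G(p_0)$. Then $k_0=Nt$, $w_0=N\int_0^t\bigl(F^{-1}(1-s)-G^{-1}(s/\lambda)\bigr)ds$, and
\begin{align*}
\Sigma_{11}/N&=(1-\theta)^2t(1-t)+\theta^2t(1-t/\lambda),\\
\Sigma_{12}/N&=(1-\theta)(1-t)\,\bE(V_1-p_0)^++\theta(\lambda-t)\,\bE(p_0-C_1)^+,\\
\Sigma_{22}/N&=\Var\,(V_1-p_0)^++\lambda\Var\,(p_0-C_1)^+ .
\end{align*}
These are the quantities $\sigma_\alpha^2$, $\varkappa_\alpha$ and $\varsigma_\alpha^2$ of~\cite{mb17}. For the first two, substitute $\theta=f(p_0)/(f(p_0)+\lambda g(p_0))$. For the third, change to quantile variables in the identity $\Var\,(V_1-p_0)^+=2\int_{p_0}^{\infty}F(x)\int_x^\infty(1-F(y))\,dy\,dx$ and in its analogue for costs.
\end{remark}

\section{Applications and extensions}\label{sec:2}

Theorem~\ref{thm:1} will be deduced from a more detailed result, which also covers the price and the way in which welfare is shared. The lowest market-clearing price is
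\[
p_*:=\max\{C_{(K)},V_{[K+1]}\},
\]
where a term whose index is out of range is omitted. If all trades take place at $p_*$, buyers gain $A(p_*)$ and sellers gain $B(p_*)$. Let $U$ be uniform on $(-1/2,1/2)$ and independent of the market, and set
\[
Q:=\bigl(\rho(p_*-p_0),\ K+U-k_0,\ A(p_*)-a_0,\ B(p_*)-b_0\bigr).
\]
With $\tau:=k_0/\rho$, let $\Xi$ be the covariance matrix of
\begin{equation}\label{eq:lin}
\bigl(D-S,\ (1-\theta)D+\theta S,\ A-\tau(D-S),\ B+\tau(D-S)\bigr),
\end{equation}
where all four functions are evaluated at $p_0$. Denote the standard normal density in any dimension by $\varphi$, and put
\[
\Delta(s):=(1+s^2)\,\omega\bigl((1+s)n^{-1/2}\bigr),\qquad s\ge0 .
\]

\begin{theorem}\label{thm:4}
Assume {\bf (B1)}--{\bf (B3)} and $n\ge L$, and let $Y:=\Xi^{-1/2}Q$. There is an $\varepsilon>0$ such that, for all Borel sets $H\subset\{|z|\le\varepsilon n^{1/2}\}$,
\begin{equation}\label{eq:N1}
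\int_H\varphi(z)e^{-L\Delta(|z|)}dz\le\bP(Y\in H)\le\int_H\varphi(z)e^{L\Delta(|z|)}dz+Le^{-cn}.
\end{equation}
For each $r>0$ there is a $c_r>0$ such that
\begin{equation}\label{eq:N2}
\bP(|Y|>rn^{1/2})\le c_r^{-1}e^{-c_rn}.
\end{equation}
Here $\varepsilon$ depends only on $\delta,\omega$, and $c_r$ only on $\delta,\omega,r$. The total variation distance between the law of $Q$ and $\mathrm N(0,\Xi)$ is at most $L\beta_n$.
\end{theorem}

Our results also show how asymmetry among agents affects the fluctuations. It is suggested in~\cite{mb17} that groups with different distributions be handled by passing to a mixture. Suppose that every $F_i$ is replaced by $N^{-1}\sum_iF_i$ and every $G_j$ by $M^{-1}\sum_jG_j$. Then $p_0$, $k_0$, $w_0$ and $\theta$ do not change. By the law of total covariance, however, $\Sigma$ increases by
\[
\sum_i(e_i-\bar e)(e_i-\bar e)^{\top}+\sum_j(e'_j-\bar e')(e'_j-\bar e')^{\top},
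\]
where bars denote averages and
\[
e_i:=\bigl((1-\theta)(1-F_i(p_0)),\ \bE(V_i-p_0)^+\bigr)^{\top},\qquad
e_j':=\bigl(\theta G_j(p_0),\ \bE(p_0-C_j)^+\bigr)^{\top}.
\]
When group sizes are fixed, the mixture therefore gives the correct centring, but it can overstate the variances by amounts of order $n$.

Finally, consider a mechanism that gives each agent a score depending on that agent's value, and then trades efficiently with respect to the scores. Common scoring rules for each side were considered in Section~2 of~\cite{mb17}. Here the rule may differ between agents, as it does for Myerson's virtual values~\cite{myerson81} in asymmetric markets. If the laws of the scores satisfy {\bf (B1)}--{\bf (B3)}, then Theorems~\ref{thm:1} and~\ref{thm:4} apply as they stand, with prices and surpluses measured in scores.

\section{Proofs of the main results}\label{sec:3}

Unless stated otherwise, $n$ exceeds a threshold depending on $\delta$ and $\omega$. We write $\varphi_\Gamma$ for the density of $\mathrm N(0,\Gamma)$.

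We start with two facts about the price. By the definition of $K$, the $K$ trading sellers and the $N-K$ non-trading buyers have values at most $p_*$, one of them has value $p_*$, and all other values are at least $p_*$. Hence $p_*$ is the $N$th smallest of the $n$ values. Writing $V_{[k]}-C_{(k)}=(V_{[k]}-p)+(p-C_{(k)})$, we also get the familiar duality relation
\begin{equation}\label{eq:dual}
W=A(p_*)+B(p_*)\le A(p)+B(p),\qquad p\in\R .
\end{equation}

Next, $\omega$ is non-decreasing and $\omega(ms)\le m\omega(s)$ for $m\ge1$. So $\Delta$ is non-decreasing, $\Delta(ms)\le m^3\Delta(s)$ for $m\ge 1$, and
\begin{gather}
\Delta(s+s')\le 8\Delta(s)+8\Delta(s'),\qquad n^{-1/2}\le\beta_n\le\Delta(s),\label{eq:D1}\\
(1+s)(1+s^2)n^{-1/2}\le\Delta(s)\le(1+s)(1+s^2)\beta_n,\label{eq:D2}\\
\Delta(s)\le\omega(2r)(1+s^2)\quad\text{if } s\le rn^{1/2}\text{ and } n\ge r^{-2}.\label{eq:D3}
\end{gather}
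In particular, $\Delta(L(1+s))=O(\Delta(s))$.

Fix $\eta>0$ with $\omega(2\eta)\le\delta/4$. The first lemma concerns one side of the market at a fixed price. Densities on $\Z\times\R$ are taken with respect to the product of counting measure and Lebesgue measure.

\begin{lemma}\label{lem:1}
Let $|p-p_0|\le\eta$, and let $X$ be $(D(p),A(p))$ or $(S(p),B(p))$, possibly computed with one agent left out. Denote its mean by $\mu$ and its covariance matrix by $\Gamma$. Then the eigenvalues of $\Gamma$ lie in $[cn,Ln]$, and
\begin{equation}\label{eq:chern}
\bP(|X-\mu|\ge\kappa n)\le4e^{-c\kappa^2n},\qquad 0<\kappa\le1 .
\end{equation}
The law of $X$ is the sum of a non-negative measure of mass at most $Le^{-cn}$ and a measure with a density $q\ge 0$ on $\Z\times\R$ such that
\begin{equation}\label{eq:llt}
q(x)=\varphi_\Gamma(x-\mu)\exp\bigl\{O\bigl(\Delta(|x-\mu|n^{-1/2})\bigr)\bigr\},\qquad |x-\mu|\le cn .
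\end{equation}
\end{lemma}

\begin{proof}
By symmetry it is enough to treat buyers, so that $X=\sum_iX_i$ with $X_i=(\mathbf 1\{V_i>p\},(V_i-p)^+)$. Call buyer $i$ \emph{regular} if $f_i(p_0)\ge\delta/2$. By {\bf (B1)} and {\bf (B2)}, there are at least $\delta^2n/2$ regular buyers, so at least $cn$ remain if one is left out. Each has density at least $\delta/4$ on $[p-\eta,p+\eta]$.

For $\zeta\in\R^2$ with $|\zeta|\le\delta/2$, put
\[
\psi(\zeta):=\ln\bE e^{\zeta\cdot(X-\mu)},\qquad d\bP_\zeta:=e^{\zeta\cdot(X-\mu)-\psi(\zeta)}d\bP .
\]
By {\bf (B3)} and Jensen's inequality, $c\le\bE e^{\zeta\cdot X_i}\le L$. Under $\bP_\zeta$ the $V_i$ are thus independent, $\bE_\zeta|X_i|^3\le L$, and the density of a regular $V_i$ lies in $[c,L]$ on $[p-\eta,p+\eta]$.

Let $i$ be regular, let $X_i'$ be an independent copy of $X_i$, and put $\mathcal I:=[-\pi,\pi]\times[-1,1]$. Keeping only the event $\{X_i'=0,\ p<V_i<p+\eta\}$, we get for $t\in\mathcal I$
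\begin{equation}\label{eq:cf}
\begin{split}
1-|\bE_\zeta e^{\mathrm it\cdot X_i}|^2&=\bE_\zeta\bigl[1-\cos (t\cdot(X_i-X_i'))\bigr]\\
&\ge c\int_0^\eta\bigl(1-\cos(t_1+t_2s)\bigr)ds\ge c|t|^2 .
\end{split}
\end{equation}
The last step holds because the integral is a smooth function of $t$ that vanishes in $\mathcal I$ only at the origin, where its Hessian is positive definite. Letting $t\to0$ shows that the eigenvalues of $\Cov_\zeta X_i$ are at least $c$. Hence the Hessian $\Gamma_\zeta=\Cov_\zeta X$ of $\psi$ has eigenvalues in $[cn,Ln]$. The third derivatives of $\psi$ are $O(n)$. Since $\psi(\zeta)\le Ln|\zeta|^2$, Chernoff's bound gives~\eqref{eq:chern}.

Let $\nu$ be the number of regular buyers with $V_i\in(p,p+\eta)$. Given the set of these buyers, all the valuations are still independent under $\bP_\zeta$, and those in the set have densities between $c$ and $L$ on $(p,p+\eta)$. The lower bound shows that their characteristic functions have modulus at most a constant $\sigma\in(0,1)$ outside $[-1,1]$. The upper bound and Plancherel's theorem show that these functions have $L^2$ norms $O(1)$. Applying the Cauchy--Schwarz inequality to two of them, we find
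\begin{equation}\label{eq:high}
\int_{-\pi}^{\pi}\int_{|t_2|>1}\bigl|\bE_\zeta[e^{\mathrm it\cdot X};\nu\ge2]\bigr|\,dt_2\,dt_1+\bP_\zeta(\nu<2)\le L\,\bE_\zeta\sigma^{\nu}\le Le^{-cn}.
\end{equation}
Here we used that $\nu$ is a sum of at least $cn$ independent indicators with means at least $c$. So $\bP_\zeta(X\in\cdot\,,\nu\ge2)$ has an integrable Fourier transform, and hence a continuous density $q_\zeta$ on $\Z\times\R$. Take $q:=q_0$. The rest of the law of $X$ has mass $\bP(\nu<2)\le Le^{-cn}$. By continuity, the identity
\begin{equation}\label{eq:tilt}
q(x)=e^{\psi(\zeta)-\zeta\cdot y}q_\zeta(x),\qquad y:=x-\mu,
\end{equation}
holds at every $x\in\Z\times\R$.

Let $|y|\le cn$ with $c$ small. By strong convexity, $\psi(\zeta)-\zeta\cdot y$ attains its minimum over $|\zeta|\le\delta/2$ at an interior point $\zeta$ with $|\zeta|=O(|y|/n)$. At this point $\bE_\zeta X=x$. The minimiser $\Gamma^{-1}y$ of $\frac12\zeta^\top\Gamma\zeta-\zeta\cdot y$ is also $O(|y|/n)$, and the two functions differ by $O(n|\zeta|^3)$. Therefore
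\begin{equation}\label{eq:leg}
\psi(\zeta)-\zeta\cdot y=-\tfrac12y^\top\Gamma^{-1}y+O(|y|^3n^{-2}),\qquad
\ln\det\Gamma_\zeta=\ln\det\Gamma+O(|y|/n).
\end{equation}

It remains to evaluate $q_\zeta(x)$. For $|t|$ below a small constant, Taylor expansion of the logarithms of the individual characteristic functions gives
\[
\bE_\zeta e^{\mathrm it\cdot(X-x)}=e^{-t^\top\Gamma_\zeta t/2+O(n|t|^3)}=e^{-t^\top\Gamma_\zeta t/2}+O\bigl(n|t|^3e^{-cn|t|^2}\bigr).
\]
On the rest of $\mathcal I$ the left-hand side is $O(e^{-cn})$, by~\eqref{eq:cf}. Fourier inversion and~\eqref{eq:high} now yield
\[
q_\zeta(x)=\frac1{4\pi^2}\int_{\mathcal I}\bE_\zeta e^{\mathrm it\cdot(X-x)}dt+O(e^{-cn})=\frac{1}{2\pi(\det\Gamma_\zeta)^{1/2}}+O(n^{-3/2}).
\]
The main term has order $1/n$. Combining this with \eqref{eq:tilt}, \eqref{eq:leg} and~\eqref{eq:D2} proves~\eqref{eq:llt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
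Now let $X(p):=(D(p),A(p),S(p),B(p))$ and $\Gamma:=\Cov X(p_0)$. Define the linear map
\[
T(u,v,a,b):=\bigl(v+\theta u,\ a+\tau u,\ v-(1-\theta)u,\ b-\tau u\bigr).
\]
Then $|\det T|=1$, and $T^{-1}X(p_0)$ is the vector~\eqref{eq:lin}. Since $0\le\theta\le1$ and $0\le\tau\le1/(2\delta)$, both $T$ and $T^{-1}$ have norm $O(1)$. The matrix $\Gamma$ is block diagonal, so by Lemma~\ref{lem:1} the eigenvalues of $\Gamma$ and $\Xi$ lie in $[cn,Ln]$. Also $\varphi_\Xi(x)=\varphi_\Gamma(Tx)$.

We first derive an exact formula for the law of the outcome. Number the agents $l=1,\dots,n$. Let $h_l$ be the density of agent $l$ on $J$, and put $\iota_l:=1$ for a seller and $\iota_l:=0$ for a buyer. A superscript $l$ means that agent $l$ is left out. Almost surely no two values in $J$ coincide. If agent $l$ has value $p\in J$, the number of other values below $p$ is then $N-1+\iota_l-D^l(p)+S^l(p)$. So this agent's value is $p_*$ exactly when $S^l(p)=D^l(p)-\iota_l$. In that case $D^l(p)$ buyers have valuations above $p$ and equally many sellers have costs at most $p$, whence $K=D^l(p)$. Agent $l$ contributes nothing to $A(p)$ or $B(p)$. By independence, for Borel sets $H\subset J\times\Z\times\R^2$,
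\begin{multline}\label{eq:exact}
\bP\bigl((p_*,K,A(p_*),B(p_*))\in H\bigr)\\
=\sum_{l=1}^n\int_J h_l(p)\,\bP\bigl(S^l(p)=D^l(p)-\iota_l,\ (p,D^l(p),A^l(p),B^l(p))\in H\bigr)\,dp .
\end{multline}

Next we estimate the integrand. Take $x=(u,v,a,b)$ with $k_0+v\in\Z$ and $|x|\le\varepsilon'n$, where $\varepsilon'$ is a small constant. Put
\[
p:=p_0+u/\rho,\qquad s:=|x|n^{-1/2},\qquad \varpi:=\omega\bigl((1+s)n^{-1/2}\bigr).
\]
As $\rho\ge2\delta n$, we have $|p-p_0|\le\eta$ and $|p-p_0|\le\omega(|p-p_0|)=O(\varpi)$, while $\varpi=O(1)$. By {\bf (B1)},
\begin{equation}\label{eq:dens}
\rho^{-1}\sum_lh_l(p)=e^{O(\varpi)} .
\end{equation}
The derivatives of $\bE A$ and $\bE B$ on $J$ are $-\bE D$ and $\bE S$. Using {\bf (B1)} again,
\[
\bE X(p)=(k_0,a_0,k_0,b_0)+\bigl(-\theta u,\ -\tau u,\ (1-\theta)u,\ \tau u\bigr)+O(|u|\varpi).
\]
By {\bf (B1)} and {\bf (B3)}, the functions $\bP(V_i>p)$, $\bE(V_i-p)^+$ and $\bE((V_i-p)^+)^2$ are bounded and Lipschitz on $J$, with constants $O(1)$. The same is true for sellers. Thus $\Cov X(p)=\Gamma+O(n|p-p_0|)$, and leaving out one agent changes means and covariances by $O(1)$.

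In~\eqref{eq:exact}, the point $x$ corresponds to $X^l(p)$ taking the value
\[
(k_0+v,\ a_0+a,\ k_0+v-\iota_l,\ b_0+b).
\]
Write this value as $\bE X^l(p)+y$, and put $\Gamma^l:=\Cov X^l(p)$. The preceding estimates give
\[
y=Tx+O(1+|u|\varpi)=Tx+O\bigl(n^{1/2}(1+s)\varpi\bigr),\qquad \Gamma^l=\Gamma+O(n\varpi).
\]
In particular, $|y|=O(1+|x|)$. Both matrices have eigenvalues in $[cn,Ln]$, so
\begin{equation}\label{eq:comp}
\ln\varphi_{\Gamma^l}(y)-\ln\varphi_\Gamma(Tx)=O\bigl((1+s)^2\varpi\bigr)=O(\Delta(s)).
\end{equation}

Apply Lemma~\ref{lem:1} to the two independent halves of $X^l(p)$. Apart from a non-negative measure of mass at most $Le^{-cn}$, the law of $X^l(p)$ has a density. If $\varepsilon'$ is small enough, then by \eqref{eq:llt} and~\eqref{eq:comp} this density equals $\varphi_\Xi(x)e^{O(\Delta(s))}$ at the point in question, uniformly in $l$. The exceptional measures contribute between $0$ and $Lne^{-cn}$ to~\eqref{eq:exact}. Substitute $dp=du/\rho$ there and use~\eqref{eq:dens}. On $\{|x|\le\varepsilon'n\}$, the law of $Q-(0,U,0,0)$ is then bounded below and above by the measures
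\[
\varphi_\Xi(x)\exp\bigl\{\mp L\Delta(|x|n^{-1/2})\bigr\}\,du\,da\,db,\qquad v\in\Z-k_0,
\]
with an additive error $Le^{-cn}$ in the upper bound only.

Adding $U$ spreads the mass at each $v$ evenly over a unit interval. A shift of $v$ by at most $1/2$ changes $\ln\varphi_\Xi(x)$ by $O((1+s)n^{-1/2})=O(\Delta(s))$, and changes $\Delta(s)$ by a bounded factor. On a slightly smaller ball, the same bounds therefore hold for $Q$ with respect to Lebesgue measure. Since $cs\le|\Xi^{-1/2}x|\le Ls$, this proves~\eqref{eq:N1}.

For~\eqref{eq:N2}, let $0<\kappa\le\eta$. Almost surely, $p_*\ge p_0+\kappa$ implies $(D-S)(p_0+\kappa)>0$, and $p_*\le p_0-\kappa$ implies $(D-S)(p_0-\kappa)\le0$. The means of these two variables are at most $-\delta\kappa n$ and at least $\delta\kappa n$, respectively. By~\eqref{eq:chern},
\[
\bP(|p_*-p_0|\ge\kappa)\le Le^{-c\kappa^2n}.
\]
When $|p_*-p_0|<\kappa$, the variables $K$, $A(p_*)$ and $B(p_*)$ lie between the values at $p_0\pm\kappa$ of the monotone functions $D$, $A$ and $B$, respectively. These values have means within $L\kappa n$ of $k_0$, $a_0$ and $b_0$. Using~\eqref{eq:chern} once more, $\bP(|Q|>L\kappa n+1)\le Le^{-c\kappa^2n}$. Choosing $\kappa$ small in terms of $r$ gives~\eqref{eq:N2}.

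Finally, the lower bound in~\eqref{eq:N1} and~\eqref{eq:D2} show that, for every Borel set $H\subset\R^4$,
\[
\bP(Y\in H)\ge\int_H\varphi-\int_{|z|>\varepsilon n^{1/2}}\varphi-L\int\varphi(z)\Delta(|z|)\,dz\ge\int_H\varphi-L\beta_n .
\]
Applying this to the complement of $H$ as well gives the total variation bound.
\end{proof}

Let $\Pi(u,v,a,b):=(v,a+b)$. By~\eqref{eq:dual} and~\eqref{eq:lin},
\[
\Pi Q=(K+U-k_0,\ W-w_0),\qquad \Pi\,\Xi\,\Pi^\top=\Sigma .
\]
In particular, the eigenvalues of $\Sigma$ lie in $[cn,Ln]$. Two further lemmas are needed for part~(ii) of Theorem~\ref{thm:1}.

\begin{lemma}\label{lem:2}
The two-dimensional vector $\Sigma^{-1/2}\Pi Q$ also satisfies \eqref{eq:N1} and~\eqref{eq:N2}, with new constants.
\end{lemma}

\begin{proof}
This vector is the image of $Y$ under $\Sigma^{-1/2}\Pi\,\Xi^{1/2}$, a matrix with orthonormal rows. Both properties are invariant under orthogonal maps, so we may assume that the matrix is the projection $z=(z',z'')\mapsto z'$. Then~\eqref{eq:N2} is clear.

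Fix $r\le\varepsilon/2$ with $8L\omega(2r)\le1/4$, where $L$ is the constant in~\eqref{eq:N1}. For $H'\subset\{|z'|\le rn^{1/2}\}$, apply~\eqref{eq:N1} to $H:=H'\times\{|z''|\le rn^{1/2}\}$. By~\eqref{eq:N2}, the probability that the projection lies in $H'$ exceeds $\bP(Y\in H)$ by a non-negative, exponentially small amount. By~\eqref{eq:D1}, $\Delta(|z|)\le8\Delta(|z'|)+8\Delta(|z''|)$. Using \eqref{eq:D2}, \eqref{eq:D3} and the inequality $|e^{\pm x}-1|\le xe^x$ for $x\ge 0$, we get
\[
\int_{|z''|\le rn^{1/2}}\varphi(z'')e^{\pm8L\Delta(|z''|)}dz''=1+O(\beta_n).
\]
Since $\beta_n\le\Delta(|z'|)$, this factor can be absorbed into the exponent.
\end{proof}

\begin{lemma}\label{lem:3}
A two-dimensional vector $Y$ satisfying \eqref{eq:N1} and~\eqref{eq:N2} can be coupled with a standard normal vector $Z'$ so that
\[
\bP\bigl(|Y-Z'|>L\beta_n(1+|Z'|^2)\bigr)\le Le^{-cn}.
\]
\end{lemma}

\begin{proof}
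Let $L_0$ be the constant $L$ in~\eqref{eq:N1}, put $L_1:=L_0+1$, and fix $r\le\varepsilon$ with $L_1\omega(2r)\le1/64$. Define a function on $\R^2$ as follows. On the ball $|z|\le rn^{1/2}$ it is the minimum of $\varphi(z) e^{L_0\Delta(|z|)}$ and the density of the absolutely continuous part of the law of $Y$. Outside the ball it is $\varphi$. By \eqref{eq:N1} and~\eqref{eq:N2}, the measure with this density differs from the law of $Y$ by at most $Le^{-cn}$ in total variation. After normalising it, we obtain a vector $Y'$ with $\bP(Y'\ne Y)\le Le^{-cn}$ and with density $\varphi e^{g}$, where
\[
|g(z)|\le L_1d(|z|^2/2),\qquad d(t):=\Delta\bigl((2t)^{1/2}\wedge rn^{1/2}\bigr).
\]
We have $d(0)=\beta_n$ and, by \eqref{eq:D1}--\eqref{eq:D3},
\begin{equation}\label{eq:d}
d(t+t')\le8d(t)+8d(t'),\qquad d(t)\le L\beta_n(1+t^{3/2}),\qquad 8L_1d(t)\le\tfrac18+\tfrac t4 .
\end{equation}

Let $\Lambda:=|Y'|^2/2$, and let $\Theta\in[0,2\pi)$ be the polar angle of $Y'$. In these coordinates the density is $(2\pi)^{-1}e^{-t+g(t,\vartheta)}$. Put
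\[
I(t,\vartheta):=\int_t^\infty e^{-t'+g(t',\vartheta)}dt' .
\]
By the first inequality in~\eqref{eq:d}, $e^tI(t,\vartheta)$ lies between the two numbers
\[
e^{\mp8L_1d(t)}\int_0^\infty e^{-t'\mp8L_1d(t')}dt'.
\]
By the other two inequalities, both integrals are $1+O(\beta_n)$. Thus
\begin{equation}\label{eq:surv}
|\ln I(t,\vartheta)+t|\le8L_1d(t)+L\beta_n .
\end{equation}

Define
\[
\Theta':=\int_0^\Theta I(0,\vartheta)\,d\vartheta,\qquad \Lambda':=-\ln\frac{I(\Lambda,\Theta)}{I(0,\Theta)} .
\]
Then $\Theta'$ is uniform on $[0,2\pi)$, and $\Lambda'$ is standard exponential conditionally on $\Theta$. Hence $Z':=(2\Lambda')^{1/2}(\cos\Theta',\sin\Theta')$ is standard normal.

From~\eqref{eq:surv} we get $|\Theta'-\Theta|\le L\beta_n$ and $|\Lambda'-\Lambda|\le8L_1d(\Lambda)+L\beta_n$. For $t\le1$ we also have
\[
-\frac{\partial}{\partial t}\ln I(t,\vartheta)=\frac{e^{-t+g(t,\vartheta)}}{I(t,\vartheta)}=1+O(\beta_n),
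\]
so $|\Lambda'-\Lambda|\le L\beta_n\Lambda$ when $\Lambda\le1$. Together with~\eqref{eq:d}, these bounds give in all cases
\[
|\Lambda'-\Lambda|\le L\beta_n(\Lambda+\Lambda^{3/2}),\qquad \Lambda'\ge\tfrac34\Lambda-1 .
\]
Consequently,
\[
|Y'-Z'|\le\frac{2|\Lambda'-\Lambda|}{|Y'|}+|Y'|\,|\Theta'-\Theta|\le L\beta_n(1+|Y'|^2)\le L\beta_n(1+|Z'|^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
For bounded $n$, parts (i) and~(iii) hold trivially once $L$ is large enough.

(i) By Theorem~\ref{thm:4}, the law of $\Pi Q$ is within $L\beta_n$ of $\mathrm N(0,\Sigma)$ in total variation. Draw $Z$ from its conditional law given $\Pi Q$ under a maximal coupling. On the event $\Pi Q=Z$ we have $W=w_0+Z_2$ and, as $|U|<1/2$, also $K=\langle k_0+Z_1\rangle$.

(ii) By Lemma~\ref{lem:2}, we may apply Lemma~\ref{lem:3} to $\Sigma^{-1/2}\Pi Q$. Put $Z:=\Sigma^{1/2}Z'$ and
\[
R:=\frac{|(K-k_0,W-w_0)-Z|}{n^{1/2}\beta_n}.
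\]
Recall that $n^{1/2}\beta_n\ge1$. Outside an event $E$ with $\bP(E)\le Le^{-cn}$, we have $R\le L(1+|Z'|^2)$. By~\eqref{eq:dual}, we always have
\[
R\le Ln+A(p_0)+B(p_0)+Ln^{1/2}|Z'|.
\]
So {\bf (B3)} and the Cauchy--Schwarz inequality give $\bE e^{\delta R/2}\le e^{Ln}$. For $0<\kappa\le\delta/4$, the Cauchy--Schwarz and Jensen inequalities then yield
\[
\bE[e^{\kappa R};E]\le\bigl(Le^{-cn}e^{4L\kappa n/\delta}\bigr)^{1/2}.
\]
For a small enough constant $\kappa$, both this expression and $\bE e^{\kappa L(1+|Z'|^2)}$ are $O(1)$. Hence $\bE e^{\kappa R}\le L$, and Markov's inequality gives~(ii). For bounded $n$ it is enough to use the bound $\bE e^{\delta R/2}\le e^{Ln}$, which holds under any coupling.

(iii) By~(i), up to an error $L\beta_n$ we may replace $(K-k_0,W-w_0)$ by $(\langle k_0+Z_1\rangle-k_0,Z_2)$. Given $Z_2$, the corresponding section of $H$ is an interval. Rounding can affect membership of this interval only if $Z_1$ is within $1/2$ of an endpoint. The conditional variance of $Z_1$ is at least $cn$, so this has probability $O(n^{-1/2})=O(\beta_n)$.
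\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
By {\bf (A1)} and {\bf (A2)}, the function $1-F-\lambda G$ is positive at $\underline v\vee\underline c$, negative at $\overline v\wedge\overline c$ and strictly decreasing in between. Its zero $p_0$ depends continuously on $\lambda$, which lies in a compact subinterval of $(0,\infty)$. For small $\delta$, all the intervals $J$ therefore lie in one compact interval interior to both supports. On that interval $f$ and $g$ are uniformly continuous, so they have a common concave modulus of continuity. Adding the identity function to it gives an admissible $\omega$, which can be taken linear under the hypothesis of~(ii). The ratios $N/n$ and $M/n$ are bounded away from zero and the supports are bounded. Hence {\bf (B1)}--{\bf (B3)} hold for all $\alpha$ once $\delta$ is small enough.

(i) Let $\pi_\alpha\le L\omega(N^{-1/2})$ be the probability that the equalities in Theorem~\ref{thm:1}(i) fail for market $\alpha$. Take a single variable $U_0$, uniform on $(0,1)$. Given $U_0$, draw the pairs consisting of market $\alpha$ and $Z_\alpha$ independently over $\alpha$. If $U_0\le\pi_\alpha$, use the coupling of Theorem~\ref{thm:1}(i) conditioned on failure. Otherwise, use it conditioned on success. Each pair then has the correct law. It remains to let $N_*$ be the least integer $m\ge1$ with $L\omega(m^{-1/2})<U_0$.

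(ii) For each $\alpha$, draw the missing object from its conditional law given the prescribed one, under the coupling of Theorem~\ref{thm:1}(ii). For a large enough $L$, the error exceeds $L\ln n$ with probability $O(n^{-3})$. Fewer than $n$ indices have $N+M=n$, and $n=O(N)$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
(i) The density of $Z_1$ is at least $cn^{-1/2}$ on $[-n^{1/2},n^{1/2}]$. So $k_0+Z_1$ falls in $(\lfloor k_0\rfloor,\lfloor k_0\rfloor+1)$ with probability at least $cn^{-1/2}$, and its expected distance from $\Z$ is at least $c$. As $K$ is an integer, both claims about $K$ follow.

For welfare we show that there is a bias. Put $\xi:=D(p_0)-S(p_0)$. This is a centred sum of independent bounded variables, with $\bE\xi^2\ge cn$ by Lemma~\ref{lem:1} and $\bE\xi^4\le Ln^2$. By H\"older's inequality,
\[
\bE\xi^+=\tfrac12\bE|\xi|\ge\tfrac12(\bE\xi^2)^{3/2}(\bE\xi^4)^{-1/2}\ge c_1n^{1/2}
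\]
for a constant $c_1>0$. Let $\kappa:=c_1\delta/(2n^{1/2})$, and let $\nu$ now denote the number of values in $[p_0,p_0+\kappa]$. Then $\bE\nu\le n\kappa/\delta=c_1n^{1/2}/2$, and
\[
(A+B)(p_0)-(A+B)(p_0+\kappa)=\int_{p_0}^{p_0+\kappa}(D-S)(p)\,dp\ge\kappa(\xi-\nu).
\]
Using~\eqref{eq:dual} at both $p_0$ and $p_0+\kappa$, we get $(A+B)(p_0)-W\ge\kappa(\xi-\nu)^+\ge\kappa(\xi^+-\nu)$. Therefore
\[
w_0-\bE W\ge c_2:=c_1^2\delta/4 .
\]
This proves that $\bE|W-w_0-Z_2|\ge c_2$ under any coupling. With $W':=W-w_0$, it also gives
\begin{equation}\label{eq:bias}
\int_{\R}\bigl(\bP(W'\le x)-\bP(Z_2\le x)\bigr)dx\ge c_2 .
\end{equation}

In the Lipschitz case, the coupling of Theorem~\ref{thm:1}(ii) has $\bE(W'-Z_2)^2\le L$, and hence $\bE(W'^2+Z_2^2)\le Ln$. By the Cauchy--Schwarz and Chebyshev inequalities, the region $|x|>bn^{1/2}$ contributes to~\eqref{eq:bias} at most
\[
\bE\bigl[|W'-Z_2|;\ |W'|\vee|Z_2|>bn^{1/2}\bigr]\le L/b .
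\]
Choose the constant $b$ so that this is at most $c_2/2$. Then $2bn^{1/2}d_{\rm K}(W',Z_2)\ge c_2/2$. Finally, $\bP(W'\ne Z_2)\ge d_{\rm K}(W',Z_2)$ under any coupling.

(ii) Let $N=M=2m$. Take the costs $C_j$ and further variables $U_1,\dots,U_N$ to be independent and uniform on $[0,1]$, and put
\[
V_i:=\chi(U_i),\qquad \chi(t):=t+\tfrac14|t-\tfrac12|^{1+\gamma}.
\]
Then $\frac12\le\chi'\le\frac32$ on $[0,1]$, $p_0=\frac12$ and $k_0=m$. On its support, the density $f=1/(\chi'\circ\chi^{-1})$ satisfies $|f(p)-1|\le2|p-\frac12|^\gamma$. So {\bf (B1)}--{\bf (B3)} hold with the stated $\delta$ and $\omega$.

Let $K'$ be the quantity traded when the valuations are the $U_i$ themselves. That market belongs to the Lipschitz case, so $\bP(K'\ge m)=\frac12+O(m^{-1/2})$ by Theorem~\ref{thm:1}(iii). Since $\chi(t)\ge t$,
\[
\bP(K\ge m)-\bP(K'\ge m)=\bP\bigl(U_{[m]}<C_{(m)}\le\chi(U_{[m]})\bigr).
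\]
By Stirling's formula, the independent beta variables $U_{[m]}$ and $C_{(m)}$ have densities at least $cm^{1/2}$ within $3m^{-1/2}$ of $\frac12$ when $m$ is large. Restricting to the event $m^{-1/2}\le U_{[m]}-\frac12\le2m^{-1/2}$, we see that the last probability is at least $cm^{1/2}m^{-(1+\gamma)/2}=cm^{-\gamma/2}$. As $\gamma<1$, it follows that for all large $m$
\[
\bP(K-k_0\ge0)-\bP(Z_1\ge0)\ge cm^{-\gamma/2}\ge c\beta_n .\qedhere
\]
\end{proof}

\end{document}
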